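# Clustering with Moment Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $K$-clustering under squared error when the source can be examined only by asking for the mass, centroid and distortion of convex polyhedra. In every fixed dimension $d$, we give a deterministic algorithm that finds a $(1+\varepsilon)$-optimal codebook for $n$ points with $O((K/\varepsilon)\log\log n+K\varepsilon^{-d/2}\log^{4d}(1/\varepsilon))$ such queries. The first term is optimal, even for randomized algorithms. For continuous sources, an exponent linear in $d$ is unavoidable for deterministic algorithms, while random bits reduce the exponent to 2. The main tool is a single partition on whose cells all convex Lipschitz functions are, on average, nearly affine.

## I Introduction

A large data set is often easier to summarize than to read. Range-searching structures, relational databases and networks of machines can all report counts and sums over a region without listing the points in it. Lloyd's algorithm needs nothing more than these summaries, but it guarantees only a local optimum.

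We study how many summaries are needed to come close to the global optimum. A *source* is a finite measure $p$ on $\mathbb R^d$ with finite second moment. A *data set* of size $n$ is a sum of $n$ unit point masses. A *codebook* $C$ is a set of at most $K$ points, and its distortion is $F(C)=\int \mathrm{dist}(x,C)^2\,dp$. We write $\Delta$ for the least distortion and seek a codebook with $F(C)\le(1+\varepsilon)\Delta$.

Effros and Schulman [9, Section VII-A] observe that their deterministic data-net algorithm uses four ingredients:

- moments of polyhedral regions;
- "sweeps," which move the walls of a region until its distortion reaches a given level;
- a rough estimate of $\Delta$;
- a bounding box.

They also remark that the competing sampling methods seem to depend on random bits. We ask which of these resources are necessary, and in what quantity. We formalize access to the source as follows.

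1. *A moment query* names a convex polyhedron $A$, that is, a finite intersection of open or closed half-spaces. It returns $\int_A dp$, $\int_A x\,dp$ and $\int_A\|x\|^2dp$.
2. *A sweep* names a finite union $A$ of polyhedra, a point $c$ and a level $v>0$. It returns the least $r$ (or $\infty$) with $\int_{A\cap Q(c,r)}\|x-c\|^2dp\ge v$, where $Q(c,r)=c+[-r,r]^d$.

The sweeps of [9] measure distortion about the moving centroid; ours use a fixed point. We count queries and do not charge for computation. Throughout, $0<\varepsilon\le1/2$ and implied constants depend only on $d$.

The closest earlier work is as follows. The algorithm of [9] builds $O(K/\varepsilon+K^2)$ regions for each of $O(\log\log n)$ guesses at $\Delta$. It then measures the source on $O((K^8+K^4/\varepsilon^4)\varepsilon^{-3(d+1)})$ regions. Coresets of size $O(K\varepsilon^{-d}\log n)$ [16] and $O(K^3\varepsilon^{-d-1})$ [15] are built by reading the points. Methods that work from counts in boxes, for streams [12], query ranges [20] and database joins [10], pay at least a logarithm of $n$ or of the spread. With full access to the data, running times in low dimension are studied in [5] and the role of randomness in [6]. Other oracles appear in [3, 7]. We know of no earlier lower bound for moment queries.

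Our first result dispenses with the estimate and the bounding box, and is linear in $K$.

**Theorem 1** *For any source, the deterministic algorithm of Section III-A finds a $(1+\varepsilon)$-optimal codebook using $O(K/\varepsilon)$ sweeps and $O(K/\varepsilon+K\varepsilon^{-d/2}\log^{4d}(1/\varepsilon))$ moment queries. For a data set of size $n\ge16$ it needs no sweeps, and uses*
$$O\!\left(\frac K\varepsilon\log\log n+K\varepsilon^{-d/2}\log^{4d}\frac1\varepsilon\right)$$
*moment queries.*

Sweeps cannot be eliminated more cheaply.

**Theorem 2** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $d\ge1$, $K\ge2$, $\varepsilon\le\varepsilon_0$ and $\log_2 n\ge(K/\varepsilon)^2$. Suppose that an algorithm uses only moment queries and, on every data set of size $n$, finds a $(1+\varepsilon)$-optimal codebook with probability at least $2/3$. Then it makes $\Omega((K/\varepsilon)\log\log n)$ queries in the worst case. This holds even if it is given a bounding box and an estimate of $\Delta$ within a factor of 2.*

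Thus in every fixed dimension, once $n$ is large in terms of $K$ and $\varepsilon$, the query complexity is $\Theta((K/\varepsilon)\log\log n)$. In particular, no fixed number of moment queries serves all sources.

The last result shows that the dependence on random bits is real.

**Theorem 3** *(a) Let $d\ge2$ and $K=2$. A deterministic algorithm that is $(1+\varepsilon)$-optimal for all sources on the unit ball with density between $1/2$ and $3/2$ makes $\Omega(\varepsilon^{-d/4})$ queries as $\varepsilon\to0$. This holds even if it may use sweeps and arbitrary Borel regions.*

*(b) For any source and any $K$, a randomized algorithm succeeds with probability at least $2/3$ using $O(K/\varepsilon)$ sweeps and $O(K^2\varepsilon^{-2}\log^2(K/\varepsilon))$ moment queries.*

The exponent $d/2$ comes from Theorem 5, which may be of separate interest. One convex Lipschitz function on a cube can be approximated within $\eta$ using $O(\eta^{-d/2})$ affine pieces [8]. We show that, for a given measure, nearly the same number of pieces serves all such functions at once, on average. This is an analogue for convex functions of Matoušek's partition theorem for hyperplanes [19].

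The upper bounds are proved in Section III and the lower bounds in Section V.

## II Preliminaries

For a region $A$, let $m(A)$ be its mass and $\mu(A)$ its centroid, and put
$$\rho(A,z)=\int_A\|x-z\|^2dp,\qquad \rho(A)=\rho(A,\mu(A)),\qquad F(A,C)=\int_A\mathrm{dist}(x,C)^2dp .$$
Regions of zero mass are ignored.

The moments of the regions of a partition $\mathcal P$ (the "clustering features" of [21]) determine
$$F_{\mathcal P}(C)=\sum_{A\in\mathcal P}\min_{z\in C}\rho(A,z).$$
The convex function $\varphi_C(x)=\max_{z\in C}(2\langle x,z\rangle-\|z\|^2)$ satisfies $\mathrm{dist}(x,C)^2=\|x\|^2-\varphi_C(x)$. Hence
$$F_{\mathcal P}(C)-F(C)=\sum_{A\in\mathcal P}J(A,\varphi_C),\qquad J(A,\varphi)=\int_A\varphi\,dp-m(A)\,\varphi(\mu(A)).\tag{1}$$
For convex $\varphi$, the gap $J(A,\varphi)$ is nonnegative. It does not change when an affine function is added to $\varphi$, and it is at most $\int_A\varphi\,dp$ when $\varphi\ge0$.

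A *dyadic cube* is a product of intervals $[i2^l,(i+1)2^l)$ with a common $l\in\mathbb Z$. Fix a sufficiently large constant $a=a(d)$. A dyadic cube of side $s$ is *active* for $C$ if two codewords at distance at least $s/a$ from each other both lie within distance $as$ of it.

**Lemma 1** *Each codebook has $O(K)$ active cubes.*

*Proof:* Order the codewords by farthest-first traversal [13]. Let $r_i$ be the distance from $z_i$ to its predecessors, with $r_1=\infty$. Consider an active cube of side $s$. Every codeword is within $s/(4a)$ of some $z_i$ with $r_i\ge s/(4a)$. The two codewords that make the cube active have distinct representatives of this kind, and these are $O(s)$ apart. The later representative $z_i$ therefore has $r_i=\Theta(s)$ and lies within $O(s)$ of the cube. Each $i$ arises in this way from $O(1)$ cubes. □

## III Algorithms

### A The Deterministic Design Algorithm

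1. Build the coarse partition of Section IV-A. It has $O(K)$ cells, and $\tau=\max_A\rho(A)$ is $O(\Delta/K)$. If $\tau=0$, take this partition as $\mathcal P$ and go to step 4.
2. For each cell $A$, put $c=\mu(A)$, $\sigma=\sqrt{\tau/m(A)}$ and $s_j=2^j\sigma$. As in [16], divide $A$ into *shells*
$$A_0=A\cap Q(c,s_0),\qquad A_j=A\cap Q(c,s_j)\setminus Q(c,s_{j-1})\quad(j\ge1).$$
Select shell 0. For each positive integer $i\le1/\varepsilon$, use a sweep to select the first shell $j$, if any, with $\rho(A\cap Q(c,s_j),c)\ge i\varepsilon\tau$.
3. Each selected shell, and each maximal run of unselected shells, is a disjoint union of $O(1)$ boxes. Query the boxes of the runs and put them into $\mathcal P$. To each box of a selected shell $A_j$, apply the flattening procedure of Section IV-B with accuracy
$$\eta_j=\min\{1/2,\ \varepsilon\tau/e_j\},\qquad e_j=m(A_j)s_j^2,$$
and put the resulting pieces into $\mathcal P$.
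4. Return a codebook that minimizes $F_{\mathcal P}$.

*Proof of Theorem 1:* If $\tau=0$ then $F_{\mathcal P}=F$, so assume $\tau>0$.

*Queries.* Step 1 uses $O(K)$ sweeps and queries by Theorem 4. Step 2 uses at most $1/\varepsilon$ sweeps per cell.

Within a cell, $e_0\le\tau$ and $e_j\le4\rho(A_j,c)$ for $j\ge1$, so $\sum_je_j\le5\tau$. Hence $\sum\eta_j^{-1}=O(1/\varepsilon)$ over the selected shells. By Theorem 5, step 3 uses $O(\varepsilon^{-d/2}\log^{4d}(1/\varepsilon))$ queries per cell if $d\ge2$, and $O(1/\varepsilon)$ if $d=1$.

For a data set, all points of $A$ lie within $\sqrt\tau\le\sigma\sqrt n$ of $c$. There are then $O(\log n)$ shells, so binary search replaces each sweep by $O(\log\log n)$ queries. Theorem 4 does the same for step 1.

*Accuracy.* Fix a codebook $C$ and a cell $A$. Let $z_0$ be a codeword nearest to $c$, put $D=\|z_0-c\|$, and define
$$\lambda_j=\max\{\|z-z_0\|:\ z\in C,\ \|z-c\|\le D+2\sqrt d\,s_j\}.$$
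Only the codewords in this maximum can be nearest to a point of $Q(c,s_j)$. Consider
$$\psi(x)=\varphi_C(x)-2\langle x,z_0\rangle+\|z_0\|^2 .$$
This function is nonnegative and vanishes at $c$. On $Q(c,s_j)$ it agrees with a convex $2\lambda_j$-Lipschitz function.

By Theorem 5, a selected shell contributes at most $2\eta_j\lambda_js_jm(A_j)\le2\varepsilon\tau\lambda_j/s_j$ to (1).

A run contributes at most the integral of $\psi$ over it. Each of its shells has $\rho(A_j,c)<\varepsilon\tau$, and so
$$\int_{A_j}\psi\,dp\le2\sqrt d\,e_j\lambda_j/s_j\le8\sqrt d\,\varepsilon\tau\lambda_j/s_j .$$

Lemma 4 shows that $\tau\sum_A\sum_j\lambda_j/s_j=O(F(C)+K\tau)$, where the sum is over shells of positive mass. Since $K\tau=O(\Delta)$, we obtain
$$F(C)\le F_{\mathcal P}(C)\le(1+O(\varepsilon))F(C)\quad\text{for every codebook }C.\tag{2}$$
Rescaling $\varepsilon$ completes the proof. □

### B The Randomized Design Algorithm

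Replace flattening by sampling within shells, as in [4].

*Proof of Theorem 3(b):* Let $\Omega$ be a box of a selected shell $A_j$. Repeated bisection, with $O(\log(1/\varepsilon))$ queries, draws a random point of $p|_\Omega$ to within distance $\eta_js_j$.

Rescale $Q(c,s_j)$ to $[-1,1]^d$. The function $\psi/(2\lambda_js_j)$ is then a maximum of at most $K$ affine 1-Lipschitz functions, with values in $[0,\sqrt d]$. (If $\lambda_j=0$, then $\psi$ vanishes on the cube.) Such functions have a uniform $\eta_j$-cover of size $\eta_j^{-O(K)}$.

Draw $O(\eta_j^{-2}K\log(K/\varepsilon))$ samples. By Hoeffding's inequality and a union bound, they estimate $\int_\Omega\psi\,dp$ within $O(\eta_j\lambda_js_jm(\Omega))$, for all codebooks and all boxes at once, with probability at least $2/3$.

The integral of $\mathrm{dist}(x,C)^2+\psi(x)=\|x-z_0\|^2$ over $\Omega$ is known from its moments. The preceding analysis therefore gives every $F(C)$ within a factor $1\pm O(\varepsilon)$. Since $\sum\eta_j^{-2}=O(\varepsilon^{-2})$ in each cell, the query bound follows. □

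## IV Deterministic Construction of the Partition

### A The Coarse Partition

**Theorem 4** *The algorithm below produces a partition of $\mathbb R^d$ with the following properties.*

*A. (Cells): There are $O(K)$ cells, each a disjoint union of $O(1)$ boxes.*

*B. (Distortion): Every cell has $\rho(A)=O(\Delta/K)$.*

*C. (Queries): The algorithm uses $O(K)$ sweeps and moment queries. On a data set, $O(K\log\log n)$ moment queries suffice without sweeps.*

**Algorithm**

The cells are cubes with holes, as in [2]. Regard the $2^d$ orthants as dyadic cubes of infinite side. Maintain a finite family $\mathcal D$ of dyadic cubes, initially the orthants. Keep it closed under taking the smallest common ancestor of two cubes in the same orthant.

The *cell* of $B\in\mathcal D$ is $B$ minus the smaller members of $\mathcal D$ inside it. A dyadic cube *belongs* to the smallest member of $\mathcal D$ that contains it.

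Repeat the following *split* $c_1K$ times, for a large constant $c_1$. Stop early if all cells have zero distortion.

1. Take a cell $A$ of greatest $\rho(A)$, say the cell of $B$. Put $c=\mu(A)$.
2. Find the least $r\in\{2^l:l\in\mathbb Z\}$ with $\rho(A\cap Q(c,r),c)\ge\rho(A)/2$.
3. Let $s$ be the largest power of two not exceeding $r/(8\sqrt d)$. Call the dyadic cubes of side $s$ that meet $A\cap Q(c,r)$ *small*. Add them to $\mathcal D$, restore closure, and query the new cells.

*Proof of Theorem 4:*

A. By closure, each member has at most $2^d$ maximal holes. There are $O(1)$ small cubes, and adding one cube to a closed family forces at most one further addition.

Some mass of $A$ lies outside $Q(c,r/2)$, so $B$ has side greater than $r/2$. Thus every new member lies in $B$ and contains a small cube, and only the cell $A$ is subdivided.

B. Each resulting cell $A'\subseteq A$ is of one of three types:

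- (i) it misses $Q(c,r)$;
- (ii) it lies in a small cube contained in $Q(c,r/2)$;
- (iii) it lies in some other small cube.

In types (i) and (ii), $\rho(A',c)\le\rho(A)/2$ by the choice of $r$. In type (iii), $A'$ has diameter at most $r/8$ and distance at least $r/4$ from $c$, so $\rho(A')\le\rho(A',c)/4$. In every case $\rho(A')\le\rho(A)/2$.

Let $\tau$ be the greatest distortion of a final cell, and assume $\tau>0$. Every cell that was split had $\rho(A)\ge\tau$. Let $C^\star$ be an optimal codebook and put $\kappa=2^{-14}$. Following [9], we charge some splits to distortion and the rest to geometry.

Split cells with $\rho(A)\in[2^l\tau,2^{l+1}\tau)$ are pairwise disjoint, because distortion halves at each split. At most $\Delta/(\kappa2^l\tau)$ of them can have $F(A,C^\star)>\kappa\rho(A)$. By Lemma 3, only $O(K)$ splits in total have $F(A,C^\star)\le\kappa\rho(A)$. Summing over $l\ge0$ gives
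$$c_1K\le\frac{2\Delta}{\kappa\tau}+O(K).$$
For large $c_1$ this yields $\tau=O(\Delta/K)$.

C. Each split takes one sweep and $O(1)$ queries. On a data set, $\sqrt{\rho(A)/(2dn)}\le r<2\sqrt{\rho(A)}$. This leaves $O(\log n)$ candidates for a binary search. □

### B The Flattening Procedure

**Theorem 5** *Let $\Omega\subseteq Q(c,s)$ be a box and let $0<\eta\le1/2$. With $O(\eta^{-d/2}\log^{4d}(1/\eta))$ moment queries, the procedure below partitions $\Omega$ into queried convex polyhedra $A$ such that*
$$\sum_AJ(A,\varphi)\le\eta\,\lambda\,s\,m(\Omega)$$
*for every convex $\lambda$-Lipschitz function $\varphi$ on $\mathbb R^d$.*

Normalize so that $Q(c,s)=[-1,1]^d$ and $m(\Omega)=\lambda=1$. For a convex function $\Phi$ define
$$\Gamma_\Phi(x,v)=\Phi(x+v)+\Phi(x-v)-2\Phi(x),\qquad S_\Phi(x)=\{v:\Gamma_\Phi(x,v)\le1\}.$$
The set $S_\Phi(x)$ is convex and symmetric. It can only shrink when a convex function is added to $\Phi$. Put $\beta=1/(16d)$. The next lemma is proved in Section VI-C.

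**Lemma 2** *Let $\Phi$ be $L$-Lipschitz, with $\Phi(x)-\|x\|$ convex. Then $\Omega$ can be covered by $O(L^{d/2})$ parallelepipeds $R_i\subseteq x_i+\beta S_\Phi(x_i)$, with centers $x_i\in\Omega$, such that:*

*(a) every set $x+\beta S_\Phi(x)$ meets $O(1)$ of the $R_i$;*

*(b) if $\Phi'-\Phi$ is convex and $\Gamma_{\Phi'}(x_i,v)\ge3$ for some $v\in R_i-x_i$, then $\mathrm{vol}\,S_{\Phi'}(x)\le\frac12\mathrm{vol}\,S_\Phi(x)$ for all $x\in R_i$.*

**Algorithm**

The procedure accumulates, in a single function $\Phi$, the test functions that the current cells handle badly. Let $\delta$ be a small constant multiple of $\eta/\log^2(1/\eta)$. Start with $\Phi_0(x)=\|x\|$ and $U_0=\Omega$. While $U_t$ is nonempty, perform round $t$:

1. Take the cover of Lemma 2 for $\Phi_t$. Put
$$Y_i=(U_t\cap R_i)\setminus\bigcup_{j<i}R_j,\qquad\omega_i(\varphi)=\max_{v\in R_i-x_i}\Gamma_\varphi(x_i,v).$$
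2. Cut $Y_i$ by the facet hyperplanes of $\Omega$, and of those parallelepipeds from rounds $0,\dots,t$ that meet $R_i$. Query the resulting convex pieces.
3. Begin with $\Phi_{t+1}=\Phi_t$ and no index marked. Look for a convex 1-Lipschitz $\varphi$ and a number $\omega>0$ such that the unmarked $Y_i$ with $\omega_i(\varphi)\ge\omega$ have total mass at least $\delta/\omega$. If they exist, mark those indices, add $3\varphi/\omega$ to $\Phi_{t+1}$, and look again.
4. Output the pieces of the unmarked $Y_i$. Let $U_{t+1}$ be the union of the marked $Y_i$.

*Proof of Theorem 5:*

*Rounds.* Each pass through step 3 marks new mass at least $\delta/\omega$ and raises the Lipschitz constant by at most $3/\omega$. So $\Phi_t$ is $L_t$-Lipschitz with $L_t=1+3t/\delta$, and $S_{\Phi_t}(x)$ contains a ball of radius $1/(2L_t)$.

For $x\in\Omega$, the set $S_{\Phi_0}(x)$ lies in a ball of radius $\sqrt d+1/2$. By Lemma 2(b), every $x\in U_t$ has $\mathrm{vol}\,S_{\Phi_t}(x)=O(2^{-t})$. Comparing the two bounds shows that there are $T=O(\log(1/\delta))$ rounds.

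*Accuracy.* Fix $\varphi$. After we subtract a supporting affine function at $x_i$, we have $0\le\varphi\le\omega_i(\varphi)$ on $R_i$. The pieces of $Y_i$ therefore contribute at most $m(Y_i)\omega_i(\varphi)$. Also $\omega_i(\varphi)=O(1)$. When step 3 ends,
$$\sum_{i\text{ unmarked}}m(Y_i)\,\omega_i(\varphi)\le\int_0^{O(1)}\min\{1,\delta/\omega\}\,d\omega=O(\delta\log(1/\delta)).$$
The total over all rounds is $O(\delta\log^2(1/\delta))$, which is at most $\eta$.

*Queries.* In round $t$, we have $R_i\subseteq x_i+\beta S_{\Phi_u}(x_i)$ for every $u\le t$. By Lemma 2(a), step 2 uses $O(T)$ hyperplanes for each $i$. Membership in $Y_i$ is determined by position relative to these hyperplanes, so $Y_i$ is a union of $O(T^d)$ faces of their arrangement. The number of queries is
$$O(T\cdot L_T^{d/2}\cdot T^d)=O(\eta^{-d/2}\log^{5d/2+1}(1/\eta)).\qquad\square$$

## V Lower Bounds

### A Without Sweeps

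*Proof of Theorem 2:* We place the data on a line. Convex queries meet the line in intervals, and projecting codewords onto it does not increase distortion. We may thus take $d=1$.

*The data.* Put $k=K-1$, $g=\lfloor1/(64\varepsilon)\rfloor$ and $M=kg$. Let $L=4^q$ be the largest power of four not exceeding $(\log_2 n)^{1/3}$. Then $q=\Omega(\log\log n)$, and both $g$ and $q$ are large if $\varepsilon_0$ is small.

Arrange $N=4LM$ *slots* in order. Four consecutive slots form a *segment*, $L$ consecutive segments form a *block*, and $g$ consecutive blocks form a *group*.

Independently and uniformly, choose one *hidden* segment in each block and one *good* block in each group. Give each slot $j$ a level $t_j$ as follows:

- the hidden segment of a good block has levels $(4,0,0,0)$;
- every other hidden segment has levels $(1,1,1,1)$;
- all remaining levels are zero.

Put $H=1000N$, $b_j=H^{2j}$, $w_j=H^{4(N-j)}$ and $E=H^{4N+2}$. Slot $j$ consists of
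$$t_j(H-2)w_j\ \text{ points at }b_j,\qquad(4-t_j)(H-1)w_j\ \text{ points at }2b_j,\qquad t_jw_j\ \text{ points at }Hb_j .$$
Their number and their sum do not depend on $t_j$. Their sum of squares is
$$H^{4N}\big(16(H-1)+t_j(H-1)(H-2)\big).\tag{3}$$

The slots hold at most $E$ points in all. Since $M\le\sqrt{\log_2 n}$, we have $n\ge2E$ for small $\varepsilon_0$. Put the remaining points, at least $E$ of them, at the origin.

*A near-optimal codebook locates most good blocks.* Measure distortion in units of $E$. About the origin, the *far* points at $Hb_j$ have distortion $t_j$, for a total of $4M$. All other points together have distortion at most $16N/H=0.016$.

Placing codewords at the origin and at the $k$ far points of level 4 shows that $\Delta\le4M-4k+0.016$. A $(1+\varepsilon)$-optimal codebook therefore has distortion at most $4M-3.9k$. In particular, it has a codeword $z_0$ with $z_0^2\le4M$.

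Compared with the origin, a codeword $z$ saves nothing at $Hb_j$ unless $0<z<2Hb_j$. In that case it saves at most $t_j\min\{1,2z/(Hb_j)\}$. Let $j(z)$ be the first slot, if any, with $z<2Hb_j$. The savings of $z$ on the far points of all other slots total at most $0.01$. So do the savings of $z_0$ on all far points.

Suppose that $f$ distinct slots of level 4 occur as $j(z)$ with $z\ne z_0$. The total saving on far points is then at most $k+3f+0.01K$, and it must be at least $3.9k$. Hence $f\ge0.9k$.

The same computation gives $2M\le\Delta\le4M$. One estimate of $\Delta$ and one bounding box therefore serve all these data sets.

*Queries are comparisons.* An interval is a difference of two left-infinite rays. Divide the line into intervals containing one segment each. Say that a ray *probes* the segment in whose interval it ends.

By (3), every complete block has known moments. The moments of a ray therefore reveal at most whether the hidden segment of the probed block lies before, at or after the probe. If it lies at the probe, they may also reveal whether the block is good, and we call the block *found*.

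Count the slots $j(z)$ of the output as further probes. An algorithm with $X$ queries then makes at most $P=2X+K$ probes. It finds at least $0.6k$ good blocks in expectation.

*Counting.* Fix the coins and all random choices except one block's hidden segment. The first $q$ probes into that block can find it in fewer than $2^q$ of its $4^q$ positions. At most $P/q$ blocks receive more than $q$ probes. The expected number of blocks found is thus at most $M2^{-q}+P/q$.

Now fix the coins and all random choices except one group's good block. Until that block is found, the blocks of the group are found in a fixed order. The good block is among the first $\lfloor g/4\rfloor$ of them with probability at most $1/4$. If it is found later, then more than $g/4$ blocks of the group are found. Therefore
$$0.6k\le\frac k4+\frac4g\Big(M2^{-q}+\frac Pq\Big).$$
This gives $P=\Omega(kgq)$. Since $gq$ is large, $X=\Omega((K/\varepsilon)\log\log n)$. □

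### B Without Random Bits

*Proof of Theorem 3(a):* Let $p$ be Lebesgue measure on the unit ball.An optimal two-point codebook consists of the centroids of two complementary half-spaces. It thus lies on a line through the origin and is optimal for the marginal on that line. This marginal is log-concave, and a log-concave density on the line has a unique optimal two-point quantizer [14, Theorem 5.1]. By symmetry, there is a constant $\gamma>0$ such that $\{\pm\gamma\theta\}$ is optimal for every unit vector $\theta$.

*Reduction to approximation by a subspace.* Run the algorithm on $p$, and suppose it makes $X$ queries. List the following regions:

- the queried regions;
- the region at which each sweep stops, or its whole region $A$ if it returns $\infty$;
- the two Voronoi cells of the output.

Let $V$ be spanned by the indicators of these regions multiplied by $1,x_1,\dots,x_d,\|x\|^2$. Its dimension is $r=O(X+1)$.

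Suppose that $|f|\le1/2$ and that $f$ is orthogonal to $V$. The density $1+f$ gives the same moments on every listed region. It has the same null sets as $p$, so the sweeps also stop at the same places. The algorithm returns the same codebook, whose distortion is unchanged and hence at least $\Delta$.

On the other hand, $\{\pm\gamma\theta\}$ now has distortion $\Delta-2\gamma\int f(x)|\langle\theta,x\rangle|\,dx$. Correctness forces this integral to be at most $O(\varepsilon)$. By $L_1$–$L_\infty$ duality, every function $|\langle\theta,\cdot\rangle|$ is within $O(\varepsilon)$ of $V$ in $L_1$.

Let $I=[0,1]^{d-1}$. The map
$$(Tg)(y)=\int_0^{1/\sqrt d}g(sy,s)\,s^{d-1}ds$$
is a contraction into $L_1(I)$. It sends $|\langle\theta,\cdot\rangle|$ to a fixed multiple of $|\langle\theta,(y,1)\rangle|$. Thus the absolute value of any affine function with $O(1)$ coefficients is within $O(\varepsilon)$ of $W=TV$ in $L_1(I)$.

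*A family of thin slabs.* Let
$$\chi(t)=\sum_{i=0}^{d+2}(-1)^i\binom{d+2}{i}|t-i| .$$
This function is nonzero and supported on $[0,d+2]$. Its Fourier transform satisfies $|\hat\chi(\xi)|=2|1-e^{-i\xi}|^{d+2}/\xi^2$, so $|\hat\chi(\xi)|^2=O(|\xi|^{d-2})$.

Put $h=c_2\sqrt\varepsilon$ for a large constant $c_2$, and write $y=(y_1,y')$. For $u=(\alpha,t)$ uniform in $[0,\frac1{4d}]^{d-2}\times[\frac14,\frac12]$, define
$$f_u(y)=\chi\big((y_1-\langle\alpha,y'\rangle-t)/h\big).$$
For small $\varepsilon$, and a constant $c_\chi>0$, we have
$$|f_u|=O(1),\qquad\|f_u\|_1=O(h),\qquad\|f_u\|_2^2=c_\chi h,\qquad\mathbb E_uf_u(y)^2=O(h)\ \text{ for each }y.$$
By the previous step, some $g_u\in W$ has $\|f_u-g_u\|_1=O(\varepsilon/h)$. In particular $\|g_u\|_1=O(h)$.

Let $g\in L_2(I)$, extended by zero. Apply Plancherel's theorem in $t$, and then substitute $\xi'=-\xi\alpha$. This gives
$$\mathbb E_u\langle f_u,g\rangle^2\le O(1)\iint|\hat g(\xi,-\xi\alpha)|^2h^2|\hat\chi(h\xi)|^2\,d\xi\,d\alpha=O(h^d)\,\|g\|_2^2.\tag{4}$$

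*From $L_1$ to $L_2$.* Choose an Auerbach basis $(g_i)$ of $W$, so that the basis vectors and their coordinate functionals have norm one in $L_1$. Then $|g(y)|\le\|g\|_1\sum_i|g_i(y)|$ for all $g\in W$.

By Markov's inequality, $\sum_i|g_i|=O(r)$ on a set $I'\subseteq I$ whose complement has measure as small a constant as we wish. We can therefore arrange that
$$\mathbb E_u\int_{I'}f_u^2\ge c_\chi h/2,\qquad\|g_u1_{I'}\|_2=O(\sqrt r\,h).$$

Let $\Pi$ be the orthogonal projection of $L_2(I)$ onto $\{g1_{I'}:g\in W\}$. For every $u$,
$$\int_{I'}f_u^2-O(\varepsilon/h)\le\langle f_u,g_u1_{I'}\rangle\le O(\sqrt r\,h)\,\|\Pi f_u\|_2 .$$
Applying (4) to an orthonormal basis gives $\mathbb E_u\|\Pi f_u\|_2^2=O(rh^d)$. Taking expectations, with $c_2$ large, we get $c_\chi h/4\le O(rh^{1+d/2})$. Hence $r=\Omega(h^{-d/2})=\Omega(\varepsilon^{-d/4})$. □

## VI Proofs

### A The Number of Splits

**Lemma 3** *For any codebook $C$, only $O(K)$ of the splits of Section IV-A have $F(A,C)\le2^{-14}\rho(A)$.*

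*Proof:* Consider such a split, and put $\nu=\sqrt{\rho(A)/m(A)}$. Call $x\in A$ *tight* if $\ell=\|x-c\|\ge\nu/2$ and $\mathrm{dist}(x,C)\le\ell/8$. Points that fail the first condition contribute at most $\rho(A)/4$ to $\rho(A,c)$. Points that fail the second contribute at most $64F(A,C)$. Tight points therefore contribute more than $\rho(A)/2$.

Fix a tight point $x$, and draw $y$ from $p$ conditioned on $A$. By Cantelli's and Markov's inequalities:

- $\langle y-c,(x-c)/\ell\rangle<\nu/4$ with probability at least $1/17$;
- $\|y-c\|>6\nu$ with probability at most $1/36$;
- $\mathrm{dist}(y,C)>\nu/16$ with probability at most $1/64$.

So some $y$ satisfies $\ell/2\le\|x-y\|\le13\ell$ and $\mathrm{dist}(y,C)\le\ell/8$. The codewords nearest to $x$ and $y$ are at least $\ell/4$ apart, and both lie within $14\ell$ of $x$. For large $a$, the cubes of side $\Theta(\ell)$ containing $x$ that we use below are therefore active.

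*Case 1: a tight point lies in a cell of type (iii).* Its small cube has side $\Theta(\ell)$. An active cube thus enters $\mathcal D$, which can happen only once for each cube.

*Case 2: no tight point lies in a cell of type (iii).* A cell of type (i) or (ii) contributes at most $\rho(A)/2$ to $\rho(A,c)$. Hence two different cells contain tight points.

Let a tight point $x$ lie in the cell of $B'$. Either $B'=B$, or $B'$ contains a small cube and so meets $Q(c,r)$. In both cases $B'$ has side $\Omega(\ell)$. Some cube of side $\Theta(\ell)$ containing $x$ therefore belongs to $B'$.

It follows that two active cubes which belonged to $B$ now belong to different members. The partition of the active cubes by the member they belong to has been strictly refined, and no split coarsens it.

By Lemma 1, each case occurs $O(K)$ times. □

### B The Sum over Shells

**Lemma 4** *In the notation of Section III-A, $\tau\sum_A\sum_j\lambda_j/s_j=O(F(C)+K\tau)$, where the sum is over shells of positive mass.*

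*Proof:* Let $A$ be the cell of $B$, and let $N_B$ be the number of active cubes that belong to $B$. For each $j$, take a codeword $z$ attaining $\lambda_j$.

If $j=0$ or $\|z-c\|\le2(D+\sigma)$, then $\lambda_j=O(D+\sigma)$. These terms sum to $O(1+D/\sigma)$.

For any other $j$, define $i\ge1$ by $s_i\le\|z-c\|<2s_i$. Since $D<\|z-c\|/2$, we have
$$s_i\le4\sqrt d\,s_j,\qquad s_i/2\le\lambda_j\le3s_i .$$
The terms with a given $i$ therefore sum to $O(1)$.

Fix $x_0\in A$ within $\sigma$ of $c$. Let $G_i$ be the largest dyadic cube that contains $x_0$ and has side at most $s_i/(8\sqrt d)$. Shell $j$ is nonempty, so $B$ has side greater than $s_j/2$. Hence $G_i$ belongs to $B$. The codewords $z$ and $z_0$ lie within $3s_i$ of $x_0$, so $G_i$ is active. Distinct values of $i$ give distinct cubes, and thus
$$\sum_j\lambda_j/s_j=O(1+D/\sigma+N_B).$$

Finally, $\tau D/\sigma\le\tau+m(A)D^2\le3\tau+2F(A,C)$. Sum over the $O(K)$ cells and apply Lemma 1. □

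### C The Covering Lemma

Write $S=S_\Phi$. These sets are projections of Macbeath regions of the epigraph of $\Phi$. Lemma 5 is a form of the overlap lemma of [11]. Lemma 6 is a functional form of a packing bound of [1], and we prove it with the logarithmic Laplace transform as used in [17].

**Lemma 5** *If $y-x\in\frac1{16}S(x)$, then $\frac14S(x)\subseteq S(y)\subseteq4S(x)$.*

*Proof:* Subtract from $\Phi$ a supporting affine function at $x$. Then $0\le\Phi\le1/2$ on $x+\frac12S(x)$. If $y-x$ and $v$ both lie in $\frac14S(x)$, it follows that $\Gamma_\Phi(y,v)\le1$. This proves the first inclusion under the weaker assumption $y-x\in\frac14S(x)$. The stated assumption now gives $x-y\in\frac14S(y)$, so the roles of $x$ and $y$ can be exchanged. □

**Lemma 6** *Over any ball of radius $O(1)$, $\int dx/\mathrm{vol}\,S(x)=O(L^{d/2})$.*

*Proof:* The domain of the convex conjugate $\Phi^*$ has nonempty interior and lies in the ball of radius $L$. The function
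$$g_x(y)=\Phi(x)+\Phi^*(y)-\langle x,y\rangle$$
is convex and nonnegative. Let $E_x$ be the convex body $\{y:g_x(y)\le1\}$.

Suppose that $\langle v,\cdot\rangle$ varies by less than $1/2$ on $E_x$. We claim that $v\in S(x)$. Take subgradients $y_0$ at $x$ and $y_1$ at $x+v$, and put $w=\langle v,y_1-y_0\rangle\ge0$. Then $g_x(y_0)=0$ and $g_x(y_1)\le w$. By convexity along $[y_0,y_1]$, the function $\langle v,\cdot\rangle$ varies by at least $\min\{w,1\}$ on $E_x$. Hence
$$\Phi(x+v)-\Phi(x)-\langle v,y_0\rangle\le w<1/2 .$$
Adding the same inequality for $-v$ proves the claim.

By John's theorem, $E_x$ lies between concentric ellipsoids whose ratio is $d$. By the claim, $S(x)$ contains $1/(5d)$ times the polar of the inner ellipsoid about its center. Consequently $1/\mathrm{vol}\,S(x)=O(\mathrm{vol}\,E_x)$.

Now put $\Lambda(x)=\log\int e^{\langle x,y\rangle-\Phi^*(y)}dy$. Its gradient and Hessian are the mean and the covariance $\Sigma_x$ of the probability density proportional to $e^{-g_x}$. This density is at most $e/\mathrm{vol}\,E_x$. By Markov's inequality, half of its mass lies in an ellipsoid of volume $O(\sqrt{\det\Sigma_x})$. So $\mathrm{vol}\,E_x=O(\sqrt{\det\Sigma_x})$.

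The map $\nabla\Lambda$ is injective and takes values in the ball of radius $L$. Therefore $\int\det\Sigma_x\,dx=O(L^d)$, and the Cauchy–Schwarz inequality finishes the proof. □

*Proof of Lemma 2:* Put $\zeta=\beta/(17d)$. Choose a maximal family of points $x_i\in\Omega$ for which the sets $x_i+\zeta S(x_i)$ are disjoint. These sets lie in a ball of radius $O(1)$. By Lemma 5, each contributes at least $(\zeta/4)^d$ to the integral of Lemma 6. There are thus $O(L^{d/2})$ of them.

By John's theorem, there is a symmetric parallelepiped $P_i$ with $S(x_i)\subseteq P_i\subseteq dS(x_i)$. Put $R_i=x_i+17\zeta P_i$. For any $x\in\Omega$, the set $x+\zeta S(x)$ meets some $x_i+\zeta S(x_i)$. Two applications of Lemma 5 at a common point give $S(x)\subseteq16S(x_i)$. Hence $x\in R_i$.

(a) Suppose that $R_i$ meets $x+\beta S(x)$. In the same way, $\frac1{16}S(x)\subseteq S(x_i)\subseteq16S(x)$. The set $x_i+\zeta S(x_i)$ then lies in $x+2S(x)$ and fills a constant fraction of it. These sets are disjoint, so there are $O(1)$ of them.

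(b) Fix $x\in R_i$, and subtract from $\Phi'$ a supporting affine function at $x$. One of the points $z=x_i\pm v$ has $\Phi'(z)\ge3/2$. Thus $w=z-x$ is not in $S_{\Phi'}(x)$, although
$$w\in2\beta S(x_i)\subseteq\tfrac1{2d}S(x).$$
Separating $w$ from $S_{\Phi'}(x)$ gives a unit vector $\theta$ such that
$$S_{\Phi'}(x)\subseteq S(x)\cap\{y:|\langle\theta,y\rangle|\le b\},\qquad b=\langle\theta,w\rangle .$$

Let $\alpha$ be the area of the central section of $S(x)$ orthogonal to $\theta$. By Brunn's theorem no parallel section is larger, so $\mathrm{vol}\,S_{\Phi'}(x)\le2b\alpha$. The set $S(x)$ contains the double cone over this section with apexes $\pm2dw$, and that cone has volume $4b\alpha$. □

## VII Discussion

### A Simpler Queries

Every query of the deterministic algorithm has $O(\log(1/\varepsilon))$ walls. If only axis-parallel boxes are available, flattening can be replaced by a uniform grid of $O(\eta^{-d})$ boxes. This gives (2) with $O((K/\varepsilon)\log\log n+K\varepsilon^{-d})$ box queries, whatever the spread of the data.

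Moments add over disjoint data sets. Both versions therefore apply unchanged to data divided among several machines.

### B The Exponent

Our bounds do not determine the deterministic exponent of $1/\varepsilon$ when sweeps are allowed. For $d\ge2$ they place it between $d/4$ and $d/2$.

The upper value is correct for partitions that satisfy (2). Take the uniform source on the unit cube, with $K\ge3^d$. Let $C$ consist of the points of a randomly shifted cubic lattice, of spacing $\Theta(K^{-1/d})$, whose Voronoi cells meet the cube. Then $F(C)=O(K^{-2/d})$, and $\mathbb E\varphi_C(x)-\|x\|^2$ is constant on the cube. By (1),
$$\mathbb E\big[F_{\mathcal P}(C)-F(C)\big]=\sum_{A\in\mathcal P}\rho(A)=\Omega(|\mathcal P|^{-2/d}).$$
So (2) forces $|\mathcal P|=\Omega(K\varepsilon^{-d/2})$.

An algorithm might do better by combining overlapping queries. The main loss in Section V-B is in the passage from $L_1$ to $L_2$. Some loss there is unavoidable for general function families: $N$ orthonormal Walsh functions can be closely approximated in $L_1$ by a space of dimension $N^{1-\Omega(1)}$ [18]. Whether moments of convex polyhedra permit a similar saving remains open.
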